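\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{The Communication Complexity of Continuous-Time Distributed Equilibrium Seeking in Online Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In continuous time, the players of an online game with time-varying coupling constraints can keep their regret against the Variational Generalized Nash Equilibrium (VGNE) bounded, even under event-triggered communication. Existing analyses exclude Zeno behavior but do not say how many events are needed. This paper determines that number up to constant factors, for strongly monotone games with condition number below two. Keeping the regret below $R$ and the fit below $B\geqslant R$ up to time $T$ takes $\Theta(\log(T/R)+T/B)$ communication rounds, with no constraint qualification. Under Slater's condition, if the constraints have total variation $V$, the answer for deterministic protocols is
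\[
\Theta\Big(\log(T/R)+\min\big\{T/B,\ \sqrt{(1+V)T/B}\big\}\Big).
\]
An event-triggered algorithm attains this bound without knowing $V$ or $T$, whereas every schedule fixed in advance needs $\Omega(T/B)$ rounds already for $V=1$. In particular, constant regret and $\mathcal O(\sqrt T)$ fit cost $\Theta(\sqrt T)$ rounds in general, and $\Theta(T^{1/4})$ rounds for strictly feasible constraints of bounded variation. The lower bounds allow messages of unlimited length and, for $V\geqslant1$, randomization.
\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} selfish agents share a limited resource, such as a transmission line or the capacity of a market, the natural solution concept is the generalized Nash equilibrium. Distributed algorithms usually aim at the variational one (VGNE), at which all players face the same price for the resource \cite{FK}. In an online game the costs and the shared constraints change over time. An algorithm is then judged by its regret against the VGNE and by its fit, which is the accumulated constraint violation. Most algorithms for online games run in discrete time and aim to make both quantities sublinear \cite{Lu,Meng}.

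In continuous time a player can react to the cost it is currently paying, and more is possible. Paternain and Ribeiro \cite{PR} showed that a single agent can keep its regret bounded. Yu et al.\ \cite{Yu} obtained regret $\mathcal O(1)$ and fit $\mathcal O(\sqrt T)$ in distributed optimization. Chen, Qian, Dang and Qin \cite{Chen}, whose work is the starting point here, obtained the same bounds for online games. Both \cite{Yu} and \cite{Chen} retain these bounds under event-triggered communication and exclude Zeno behavior. However, the purpose of an event trigger is to save messages, and the absence of Zeno behavior says only that their number is finite. The bound on the inter-event times in \cite{Chen} decays exponentially in $T$, so it permits exponentially many events. This leaves two basic questions. How much communication does bounded regret require? Does an event trigger need less of it than a clock?

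Partial answers exist in other models. {\AA}str\"om and Bernhardsson \cite{AB} showed that event-based sampling outperforms periodic sampling for first-order stochastic systems. In discrete-time online optimization, regret has been related to the triggering thresholds \cite{Cao,Zhang}. The recent scheme of Pan et al.\ \cite{Pan} activates each channel with a probability bounded away from zero, so its expected number of messages is linear in $T$. Wan et al.\ \cite{Wan} proved that $M$ rounds force regret $\Omega(T/M)$ when agents with strongly convex losses learn a common decision and act before seeing the losses. The results below show that this bound does not carry over to the present setting, for which no communication lower bound appears to be known.

\begin{table}[htbp]
\centering
\caption{Regret, fit and number of communication rounds up to time $T$.}\label{tab}
\begin{tabular}{lllll}
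\toprule
Reference & Setting & Regret & Fit & Rounds\\
\midrule
Pan et al.\ \cite{Pan} & Discrete-time optimization & $\mathcal O(T^{2/3})$ & $\mathcal O(T^{2/3})$ & linear in $T$\\
Yu et al.\ \cite{Yu} & Continuous-time optimization & $\mathcal O(1)$ & $\mathcal O(\sqrt T)$ & finite\\
Chen et al.\ \cite{Chen} & Continuous-time game & $\mathcal O(1)$ & $\mathcal O(\sqrt T)$ & at most $e^{\mathcal O(T)}$\\
\midrule
This paper & Continuous-time game & $\mathcal O(1)$ & $\mathcal O(\sqrt T)$ & $\Theta(\sqrt T)$, optimal\\
 & & $\mathcal O(1)$ & $\mathcal O(1)$ & $\Theta(T)$, optimal\\
 & The same, with Slater's condition and $V=\mathcal O(1)$ & $\mathcal O(1)$ & $\mathcal O(\sqrt T)$ & $\Theta(T^{1/4})$, optimal\\
 & & $\mathcal O(1)$ & $\mathcal O(1)$ & $\Theta(\sqrt T)$, optimal\\
\bottomrule
\end{tabular}
\end{table}

This paper answers both questions (see Table \ref{tab}). Its contributions are the following.
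\begin{enumerate}
\item A time-triggered algorithm achieves regret $R$ and fit $B$ with $\mathcal O(\log(T/R)+T/B)$ rounds. It needs no Slater point, and its condition on the game is weaker than that of \cite{Chen}.
\item Under Slater's condition, an event-triggered algorithm lowers the term $T/B$ to $\min\{T/B,\sqrt{(1+V)T/B}\}$. Here $V$ is the unknown variation of the constraints, and the costs may vary arbitrarily. The inter-event times are bounded below uniformly in time.
\item Both counts are optimal up to constant factors among all triggering rules and all message formats, and no fixed schedule improves on $T/B$ when $V\geqslant1$. Thus event triggering gives a quadratic saving for constraints of bounded variation, and at most a constant factor for arbitrary ones. Even the constant, publicly known constraint $x_1+x_2\leqslant0$ forces a deterministic protocol to use $\Omega(\sqrt{T/B})$ rounds.
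\end{enumerate}

Section \ref{PF} formulates the game and the communication model. Section \ref{MR} contains the two algorithms, the lower bounds and the resulting characterization, Theorem \ref{main}. Section \ref{EX} discusses two examples, and Section \ref{CO} concludes. Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm. Vector inequalities and $[v]_+=\max\{v,0\}$ are componentwise.

\section{Preliminaries and Problem Formulation}\label{PF}
\subsection{Graph Theory}
The $N\geqslant2$ players are the nodes of a connected undirected graph with a fixed spanning tree. By passing messages to the root and back, the players can all learn the sum, or the list, of their local vectors. Such a \emph{sweep} uses $2(N-1)$ messages between neighbors.

\subsection{Operator Theory}
For a compact convex set $X$, let $P_X$ be the projection on $X$, and let $\Pi_X[x,v]$ be the projection of $v$ on the tangent cone of $X$ at $x$. Since $v-\Pi_X[x,v]$ is normal to $X$ at $x$,
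\begin{equation}\label{proj}
\langle \Pi_X[x,v],x-y\rangle\leqslant\langle v,x-y\rangle,\qquad x,y\in X.
\end{equation}
For bounded measurable $f(t)$ and a given initial point, the equation $\dot x=\Pi_X[x,-f(t)]$ has a unique absolutely continuous solution. This solution satisfies $\|\dot x\|\leqslant\|f\|$ and depends continuously on $f\in L^1$ \cite[Ch.~III]{Brezis}. By Schauder's theorem a solution also exists when $f(t,x)$ is bounded, measurable in $t$ and continuous in $x$. It is unique when $f$ is monotone in $x$. All flows below are of this kind, and differential relations hold almost everywhere.

\subsection{Online Noncooperative Game}
The game is that of \cite{Chen}. Player $i$ chooses $x_i\in\Omega_i\subset\mathbb R^{p_i}$ and pays at rate $J_i(t,x_i,x_{-i})$. With $\Omega=\prod_i\Omega_i$, the coupling constraint is
\[
G(t,x):=\sum_{i=1}^N g_i(t,x_i)\leqslant 0,\qquad g_i(t,\cdot):\Omega_i\to\mathbb R^q .
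\]
Write $F_i=\partial_{x_i}J_i$ and $F=\col(F_1,\dots,F_N)$. Let $A=[A_1,\dots,A_N]$ be the Jacobian of $G$, where $A_i=\partial_{x_i}g_i$. An \emph{instance} is a choice of all these data on $[0,T]$.

\begin{assum}\label{A1}
Each $\Omega_i$ is compact and convex, and $\Omega$ has diameter at most $D$. The functions $J_i$ and $g_i$ are measurable in $t$ and continuously differentiable in $x_i$, and the components of $g_i(t,\cdot)$ are convex. On $\Omega$ one has $\|F\|\leqslant K$, $\|A\|\leqslant L$ and $\sum_i\|g_i\|\leqslant K_g$. The map $F(t,\cdot)$ is $m$-strongly monotone and $l$-Lipschitz, with $0<m\leqslant l<2m$.
\end{assum}

\begin{assum}\label{A2}
For every $S\leqslant T$, the set $U_S=\{y\in\Omega: G(t,y)\leqslant0\text{ for all }t\in[0,S]\}$ is nonempty.
\end{assum}

\begin{rem}
In \cite{Chen} the costs are bounded and strongly convex, which makes $\Omega$ bounded. That paper requires $m+m_0/2>l$, where $m_0\leqslant l$ is a strong convexity constant of the costs. This implies $l<2m$.
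\end{rem}

The event-triggered algorithm also uses Slater's condition.

\begin{assum}\label{A3}
There are $\varepsilon>0$ and $x^\circ\in\Omega$ with $G(t,x^\circ)\leqslant-\varepsilon\mathbf 1_q$ for all $t$. The point $x^\circ$ need not be known.
\end{assum}

The \emph{variation} of the constraints on $[s,t]$ is
\[
V[s,t]=\sum_{i=1}^N\ \sup_{s\leqslant s_0<\dots<s_n\leqslant t}\ \sum_{j=1}^n\max_{x_i\in\Omega_i}\|g_i(s_j,x_i)-g_i(s_{j-1},x_i)\|\in[0,\infty].
\]
It is additive over adjacent intervals. The variation of the costs is never restricted.

Fix $N,m,l,D,K,L,K_g,\varepsilon$. A \emph{constant} is a positive number that depends only on these parameters, and in particular not on the dimensions or the graph. Let $\mathcal C$ be the class of instances satisfying Assumptions \ref{A1} and \ref{A2}. Let $\mathcal C_V\subset\mathcal C$ consist of those that also satisfy Assumption \ref{A3} and $V[0,T]\leqslant V$.

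\subsection{Communication Protocols}
\begin{definition}
The graph and the sets $\Omega_i$ are public. At time $t$, player $i$ knows its own data $J_i(s,\cdot)$, $g_i(s,\cdot)$ for $s\leqslant t$, and whatever it received before $t$. A \emph{deterministic protocol} prescribes, as functions of this knowledge, the action $x_i(t)\in\Omega_i$ and whether the player calls a \emph{round} at time $t$. A round takes place whenever some player calls one, and in it the players may exchange anything they know. On every instance the protocol must produce measurable actions and finitely many rounds. It is \emph{time-triggered} if the times of its rounds are fixed in advance. A \emph{randomized protocol} selects a deterministic one by a common random seed that is independent of the instance.
\end{definition}

Every broadcast of a causal event-triggered scheme can be regarded as a round, so lower bounds on rounds are lower bounds on broadcasts. Conversely, a round of the algorithms below consists of a bounded number of sweeps, hence of $\mathcal O(N)$ messages of at most $q+\sum_ip_i$ real numbers. For fixed $N$, counting messages therefore gives the same orders as counting rounds. Transmission is instantaneous, as in \cite{Chen}, and here this includes relaying along the tree (but see Remark \ref{delay}).

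\subsection{Performance Metrics}
The VGNE for the horizon $S>0$ is the unique $x^*_S\in U_S$ such that $\langle\int_0^SF(t,x_S^*)\dd t,\,y-x_S^*\rangle\geqslant0$ for all $y\in U_S$. Put
\[
r(t,x,y)=\sum_{i=1}^N\big(J_i(t,x_i,y_{-i})-J_i(t,y_i,y_{-i})\big).
\]
The regret and the fit of \cite{Chen} are
\[
\mathcal R(S)=\int_0^S r(t,x(t),x_S^*)\dd t,\qquad
\mathcal F(S)=\Big\|\Big[\int_0^SG(t,x(t))\dd t\Big]_+\Big\|.
\]
The bounds of \cite{Chen} hold at every horizon, and the same is demanded here.

\begin{definition}
A protocol is \emph{$(R,B)$-admissible} on a class if $\mathcal R(S)\leqslant R$ and $\mathcal F(S)\leqslant B$ for every instance in the class and every $S\in(0,T]$. It may depend on the class and on $T,R,B$. Its \emph{cost} is the worst-case number of rounds in $[0,T]$. For a randomized protocol, the regret, the fit and the number of rounds are replaced by their expectations.
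\end{definition}

\section{Main Results}\label{MR}
Both algorithms use the same dynamics. They are first run on a fixed schedule and then with an event trigger. The lower bounds follow, and the last subsection combines the results.

\subsection{Time-Triggered VGNE Seeking Algorithm}
Set $a=m-l/2>0$ and $b=l/2+2l^2/a$, so that $b\geqslant a$. The first lemma allows the players to evaluate their gradients at an outdated common point $z$.

\begin{lem}\label{L1}
Under Assumption \ref{A1}, for all $t$ and all $x,y,z\in\Omega$,
\[
-KD\leqslant r(t,x,y)\leqslant\langle F(t,z),x-y\rangle-\frac a2\|z-y\|^2+b\|x-z\|^2 .
\]
\end{lem}
\begin{proof}
Each $J_i(t,\cdot,y_{-i})$ is convex with an $l$-Lipschitz gradient. Hence
\[
0\leqslant r(t,x,y)-\langle F(t,y),x-y\rangle\leqslant\tfrac l2\|x-y\|^2,
\]
which gives the lower bound. With $e=\|z-y\|$ and $s=\|x-z\|$, one has $\langle F(t,y)-F(t,z),x-y\rangle\leqslant-me^2+les$. Therefore
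\[
r(t,x,y)-\langle F(t,z),x-y\rangle\leqslant-me^2+les+\tfrac l2(e+s)^2=-ae^2+2les+\tfrac l2s^2 .
\]
Finally, $2les\leqslant\frac a2e^2+\frac{2l^2}{a}s^2$.
\end{proof}

Fix $\eta>0$ and $w_0>0$. Rounds take place at times $0=t_0<t_1<\cdots$. Epoch $k$ is the interval $I_k=[t_k,t_{k+1}]$, with length $h_k$ and weight $w_k=w_0+at_k$. During it the players share an anchor $z^k\in\Omega$, a multiplier $\mu^k\geqslant0$ and a gain $\kappa_k$. Initially $z^0=x(0)\in\Omega$ and $\mu^0=0$. On $I_k$, player $i$ follows the local flow
\begin{equation}\label{flow}
\dot x_i=\Pi_{\Omega_i}\big[x_i,\,-F_i(t,z^k)-A_i(t,x_i)^\top\mu^k-\kappa_k(x_i-z_i^k)\big].
\end{equation}
At time $t_{k+1}$ the players compute
\begin{equation}\label{update}
\left\{\begin{aligned}
\mu^{k+1}&=[\mu^k+\eta u^k]_+, & u^k&=\sum_i\int_{I_k}g_i(t,x_i)\dd t,\\
\hat z_i^{k+1}&=P_{\Omega_i}\big(z_i^k-d_i^k/w_{k+1}\big), & d_i^k&=\int_{I_k}\big[\kappa_k(z_i^k-x_i)+A_i(t,x_i)^\top(\mu^{k+1}-\mu^k)\big]\dd t .
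\end{aligned}\right.
\end{equation}
One sweep gives $u^k$. Player $i$ then obtains $d_i^k$ from its running integrals of $x_i$ and $A_i$. The actions never jump. The second term of $d_i^k$ corrects the anchor for the outdated price that was in force during the epoch.

\begin{rem}
The bounded regret of a projected flow is the observation of \cite{PR}. Correcting a step afterwards follows the extragradient and forward-backward-forward methods \cite{Kor,Tseng}. Linearly growing weights are the standard way to exploit strong convexity online \cite{HAK}. The next lemma shows that, in the combination \eqref{flow}--\eqref{update}, a long silent epoch leaves no error term.
\end{rem}

For $y\in\Omega$, consider the Lyapunov function
\[
W(x,z,\mu,w)=\frac12\|x-y\|^2+\frac w2\|z-y\|^2+\frac1{2\eta}\|\mu\|^2 .
\]

\begin{lem}\label{L2}
Let Assumption \ref{A1} hold, let $G(t,y)\leqslant0$ on $I_k$, and suppose that
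\begin{equation}\label{cond}
\kappa_k\geqslant4b,\qquad 2\kappa_kh_k\leqslant w_k,\qquad 3\eta L^2h_k\leqslant\kappa_k .
\end{equation}
Then
\[
\int_{I_k}r(t,x,y)\dd t\leqslant W(x(t_k),z^k,\mu^k,w_k)-W(x(t_{k+1}),\hat z^{k+1},\mu^{k+1},w_{k+1}).
\]
\end{lem}
\begin{proof}
Drop the index $k$ and mark the index $k+1$ by a plus sign. Put $\Delta=\mu^+-\mu$ and $Z=\int_I\|x-z\|^2\dd t$. By \eqref{proj}, every $y\in\Omega$ satisfies
\begin{equation}\label{basic}
\frac{\mathrm d}{\mathrm dt}\frac12\|x-y\|^2\leqslant-\langle F(t,z)+A^\top\mu+\kappa(x-z),\,x-y\rangle .
\end{equation}
For the given $y$, convexity yields $\langle A^\top\mu^+,x-y\rangle\geqslant\langle\mu^+,G(t,x)-G(t,y)\rangle\geqslant\langle\mu^+,G(t,x)\rangle$. Substitute $\mu=\mu^+-\Delta$ in \eqref{basic}, split $x-y=(z-y)+(x-z)$, and integrate:
\begin{equation}\label{e1}
\int_I\langle F(t,z),x-y\rangle\dd t\leqslant-\Big[\tfrac12\|x-y\|^2\Big]_{t_k}^{t_{k+1}}-\langle\mu^+,u\rangle+\langle d,z-y\rangle-\kappa Z+\int_I\langle A^\top\Delta,x-z\rangle\dd t .
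\end{equation}
The last integral is at most $L\|\Delta\|\sqrt{hZ}\leqslant\kappa Z/4+L^2h\|\Delta\|^2/\kappa$. Since $\langle\mu^+,\mu+\eta u-\mu^+\rangle=0$,
\[
-\langle\mu^+,u\rangle=\frac1{2\eta}\big(\|\mu\|^2-\|\mu^+\|^2-\|\Delta\|^2\big).
\]
Since $P_\Omega$ is nonexpansive,
\[
\langle d,z-y\rangle\leqslant\frac{w^+}2\big(\|z-y\|^2-\|\hat z^+-y\|^2\big)+\frac{\|d\|^2}{2w^+}.
\]
The Cauchy--Schwarz inequality and $2\kappa h\leqslant w\leqslant w^+$ give
\[
\frac{\|d\|^2}{2w^+}\leqslant\frac{\kappa^2hZ+L^2h^2\|\Delta\|^2}{w}\leqslant\frac{\kappa Z}2+\frac{L^2h}{2\kappa}\|\Delta\|^2 .
\]
Insert these estimates in \eqref{e1} and apply Lemma \ref{L1}. Because $w^+-ah=w$, the integral of $r$ is at most the asserted difference of Lyapunov values plus
\[
\Big(b-\frac\kappa4\Big)Z+\Big(\frac{3L^2h}{2\kappa}-\frac1{2\eta}\Big)\|\Delta\|^2 .
\]
Both coefficients are nonpositive by \eqref{cond}.
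\end{proof}

Define
\[
\kappa(w)=\max\{4b,\,2L\sqrt{\eta w}\},\qquad H(w)=\frac w{2\kappa(w)}=\min\Big\{\frac w{8b},\,\frac1{4L}\sqrt{\frac w\eta}\Big\}.
\]
Condition \eqref{cond} holds whenever $\kappa_k=\kappa(w_k)$ and $h_k\leqslant H(w_k)$. The \emph{time-triggered algorithm} is \eqref{flow}--\eqref{update} with $\kappa_k=\kappa(w_k)$, $h_k=H(w_k)$ and $z^{k+1}=\hat z^{k+1}$. A second sweep distributes $z^{k+1}$.

\begin{thm}\label{T1}
Under Assumptions \ref{A1} and \ref{A2}, the time-triggered algorithm satisfies, for every $S\in(0,T]$,
\[
\mathcal R(S)\leqslant\frac{(1+w_0)D^2}2,\qquad\mathcal F(S)\leqslant\sqrt{\frac{2KDS+(1+w_0)D^2}{\eta}} .
\]
The number of rounds in $(0,S]$ is at most
\begin{equation}\label{count}
\frac{16b}a\ln\Big(1+\frac{aS}{w_0}\Big)+16L\sqrt{\frac{\eta S}a}.
\end{equation}
\end{thm}
\begin{proof}
\textbf{Step 1 (regret).} Let $t_k<S\leqslant t_{k+1}$ and put $\mu(S)=[\mu^k+\eta\int_{t_k}^SG(t,x)\dd t]_+$. Shortening an epoch preserves \eqref{cond}. Thus Lemma \ref{L2} applies to the completed epochs, and also to $[t_k,S]$ with a fictitious update at $S$. Summing gives, for every $y\in U_S$,
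\begin{equation}\label{tele}
\int_0^Sr(t,x,y)\dd t+\frac{\|\mu(S)\|^2}{2\eta}\leqslant\frac{(1+w_0)D^2}2 .
\end{equation}
The choice $y=x_S^*$ gives the regret bound.

\textbf{Step 2 (fit).} Since $\mu^{j+1}\geqslant\mu^j+\eta u^j$ for all $j$, one has $\eta\int_0^SG(t,x)\dd t\leqslant\mu(S)$. Hence
\begin{equation}\label{fit}
\mathcal F(S)\leqslant\|\mu(S)\|/\eta .
\end{equation}
Combine this with \eqref{tele} and $r\geqslant-KD$.

\textbf{Step 3 (rounds).} The function $H$ is nondecreasing, $H(2w)\leqslant2H(w)$, and $aH(w)\leqslant w$. Therefore every epoch with $h_k\geqslant H(w_k)$ contributes at least $1/2$ to $\int_0^S\mathrm dt/H(w_0+at)$. The integrand is at most $8b/(w_0+at)+4L\sqrt{\eta/(at)}$. So the number of such epochs in $[0,S]$ is at most \eqref{count}.
\end{proof}

With $\eta=w_0=1$ the algorithm does not depend on $T$. It then has regret $\mathcal O(1)$ and fit $\mathcal O(\sqrt T)$, as in \cite{Chen}, and uses $\mathcal O(\sqrt T)$ rounds.

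\begin{rem}\label{delay}
This algorithm can tolerate slow relaying. Let two copies of $(z,\mu,w)$ drive \eqref{flow} in alternate epochs, each weight growing only while its copy is in force. The sweeps of one copy can then be spread over the next epoch of the other, which lasts at least $H(w_0)$. Lemma \ref{L2} applies to every epoch. Summing gives \eqref{tele} with both multipliers on the left and $(1+2w_0)D^2/2$ on the right. The three bounds of Theorem \ref{T1} therefore at most double.
\end{rem}

\begin{rem}
The condition $l<2m$ enters only through Lemma \ref{L1}. If each $J_i$ depends only on $t$ and $x_i$, that lemma holds for every $l\geqslant m$ with $a=m$ and $b=l$: use smoothness between $x$ and $z$, and strong convexity between $z$ and $y$. Both algorithms thus also apply to distributed online optimization with smooth, strongly convex costs.
\end{rem}

\subsection{Event-Triggered VGNE Seeking Algorithm}
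Now let Assumption \ref{A3} hold. Decreasing $\varepsilon$ if necessary, suppose that $\varepsilon\leqslant LD$. Let $\eta\leqslant1\leqslant w_0$. In view of \eqref{fit}, the aim is to keep the multiplier bounded while ending few epochs early. Define the constants
\[
c=\frac b{L^2},\qquad\tau=\min\Big\{\frac1{8b},c\Big\},\qquad\Lambda=\frac1\varepsilon\Big(\frac{D^2}\tau+2KD+8bD^2+cK_g^2\Big).
\]
The \emph{event-triggered algorithm} uses \eqref{flow}--\eqref{update} and completes each round with the feasibility step
\begin{equation}\label{polyak}
z^{k+1}=P_\Omega\big(\hat z^{k+1}-L^{-2}A(t_{k+1},\hat z^{k+1})^\top v^{k+1}\big),\qquad v^{k+1}=[G(t_{k+1},\hat z^{k+1})]_+ .
\end{equation}
This step is local once a sweep has produced $v^{k+1}$. At time $t_k$ the players also learn $z^k$ and $\rho_k=\|[G(t_k,z^k)]_+\|$. There are two kinds of epoch.

If $\|\mu^k\|>\Lambda$, epoch $k$ is a \emph{recovery epoch}, with $\kappa_k=4b$ and $h_k=\min\{w_k/(8b),\,c/\eta\}$.

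Otherwise it is a \emph{regular epoch}, with $\kappa_k=\kappa(w_k)$. It ends at the first $t>t_k$ at which one of the following holds:
\begin{equation}\label{trigger}
\left\{\begin{aligned}
&\text{(E1)}&& t-t_k\geqslant H(w_k),\\
&\text{(E2)}&& (t-t_k)\rho_k\geqslant1/\eta,\\
&\text{(E3)}&& \Big\|\int_{t_k}^t\big(g_i(s,z_i^k)-g_i(t_k,z_i^k)\big)\dd s\Big\|\geqslant\frac1{N\eta}\quad\text{for some }i.
\end{aligned}\right.
\end{equation}
The deadlines (E1) and (E2) are known to all players at time $t_k$. Player $i$ monitors its own part of (E3).

\begin{rem}
Step \eqref{polyak} is a relaxation step in the manner of Polyak \cite{Polyak}, and the error bound \eqref{eb} below is Robinson's \cite{Rob}. Bounding a multiplier by a drift argument at a Slater point is familiar from \cite{NY}. Splitting a global tolerance into local thresholds, as in (E3), is standard in distributed monitoring \cite{CMY}.
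\end{rem}

\begin{thm}\label{T2}
Let Assumptions \ref{A1} and \ref{A3} hold, and let $\eta\leqslant1\leqslant w_0$. There are constants $C_0\geqslant1$, $C$ and $h_*$ such that every epoch of the event-triggered algorithm has length at least $h_*$ and, for every $S\in(0,T]$,
\[
\mathcal R(S)\leqslant\frac{(1+w_0)D^2}2,\qquad\mathcal F(S)\leqslant\frac{C_0}\eta .
\]
The number of rounds in $(0,S]$ is at most
\[
C\Big(\ln\big(1+S/w_0\big)+\sqrt{\eta S}+\min\big\{\eta S,\ \sqrt{\eta(1+V[0,S])S}\big\}\Big).
\]
\end{thm}
\begin{proof}
\textbf{Step 1 (regret and inter-event times).} Both kinds of epoch satisfy \eqref{cond}. Write $v=v^{k+1}$ and $\hat z=\hat z^{k+1}$, and let $y\in\Omega$ satisfy $G(t_{k+1},y)\leqslant0$. Convexity gives $\langle v,A(t_{k+1},\hat z)(\hat z-y)\rangle\geqslant\|v\|^2$. Hence
\begin{equation}\label{fejer}
\|z^{k+1}-y\|^2\leqslant\|\hat z-y\|^2-\|v\|^2/L^2 .
\end{equation}
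The feasibility step therefore does not increase $W$. So \eqref{tele} and \eqref{fit} remain valid, and the regret bound follows.

A recovery epoch has length at least $\tau$. An epoch ended by (E1) has length at least $\min\{1/(8b),1/(4L)\}$. Call an epoch \emph{early} if it is regular and ends before (E1) holds. Since $\rho_k\leqslant K_g$ and $\|g_i\|\leqslant K_g$, an early epoch satisfies
\begin{equation}\label{early}
h_k\geqslant\frac1{2NK_g\eta}.
\end{equation}
One can thus take $h_*=\min\{\tau,1/(4L),1/(2NK_g)\}$.

\textbf{Step 2 (fit).} Taking $y=z^k$ in \eqref{basic} shows that $s(t)=\|x(t)-z^k\|$ satisfies $\dot s\leqslant K+L\|\mu^k\|-\kappa_ks$. Hence, in every epoch,
\begin{equation}\label{dev}
\kappa_k\int_{I_k}\|x-z^k\|\dd t\leqslant D+(K+L\|\mu^k\|)h_k .
\end{equation}
Let epoch $k$ be regular, and write
\[
G(t,x)=G(t_k,z^k)+\big(G(t,z^k)-G(t_k,z^k)\big)+\big(G(t,x)-G(t,z^k)\big).
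\]
The integrals of the three terms are controlled by (E2), (E3) and \eqref{dev}, respectively. By \eqref{cond}, $\eta/\kappa_k\leqslant1/(4b)$ and $\eta h_k/\kappa_k\leqslant1/(3L^2)$. So for every $S\in(t_k,t_{k+1}]$,
\begin{equation}\label{up}
\|\mu(S)\|\leqslant\|\mu^k\|+\eta\Big\|\Big[\int_{t_k}^SG(t,x)\dd t\Big]_+\Big\|\leqslant\|\mu^k\|+C_1,\qquad C_1:=2+\frac{LD}{4b}+\frac{K+L\Lambda}{3L}.
\end{equation}
Now let epoch $k$ be a recovery epoch. Take $y=x^\circ$ in \eqref{basic} and use $\langle A^\top\mu^k,x-x^\circ\rangle\geqslant\langle\mu^k,G(t,x)\rangle+\varepsilon\|\mu^k\|$. Integration gives
\[
\langle\mu^k,u^k\rangle\leqslant D^2/2+h_k\big(KD+4bD^2-\varepsilon\|\mu^k\|\big).
\]
Moreover, $\|u^k\|\leqslant K_gh_k$, $\tau\leqslant h_k\leqslant c/\eta$ and $\|\mu^k\|>\Lambda$. It follows that
\[
\|\mu^{k+1}\|^2\leqslant\|\mu^k+\eta u^k\|^2\leqslant\|\mu^k\|^2+\eta h_k\varepsilon\big(\Lambda-2\|\mu^k\|\big)\leqslant\|\mu^k\|^2-\eta h_k\varepsilon\|\mu^k\|,
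\]
and therefore
\begin{equation}\label{down}
\|\mu^{k+1}\|\leqslant\|\mu^k\|-\varepsilon\eta h_k/2 .
\end{equation}
By \eqref{up}, \eqref{down} and induction, $\|\mu^k\|\leqslant\Lambda':=\Lambda+C_1$ for all $k$. Inside a recovery epoch, $\|\mu(S)\|\leqslant\|\mu^k\|+cK_g$. Thus \eqref{fit} gives the fit bound with $C_0=\Lambda'+cK_g$.

\textbf{Step 3 (the anchor tracks the feasible set).} Let $X_k=\{y\in\Omega:G(t_k,y)\leqslant0\}$, $e_k=\dist(z^k,X_k)$ and $V_k=V[t_k,t_{k+1}]$. For $\xi\in\Omega$ and $\rho=\|[G(t_k,\xi)]_+\|$, convexity shows that $(\varepsilon\xi+\rho x^\circ)/(\varepsilon+\rho)\in X_k$. Hence
\begin{equation}\label{eb}
\dist(\xi,X_k)\leqslant\frac D\varepsilon\,\|[G(t_k,\xi)]_+\|.
\end{equation}
In particular, every point of $X_k$ lies within $DV_k/\varepsilon$ of $X_{k+1}$. Apply \eqref{fejer} with $y=P_{X_{k+1}}(\hat z^{k+1})$ and use \eqref{eb}. This gives
\[
e_{k+1}\leqslant(1-\alpha)\dist(\hat z^{k+1},X_{k+1}),\qquad\alpha:=\frac{\varepsilon^2}{2L^2D^2}.
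\]
By \eqref{dev} and $h_k\geqslant h_*$, one has $\|d^k\|\leqslant C_2h_k$ with $C_2=D/h_*+K+3L\Lambda'$. So $\|\hat z^{k+1}-z^k\|\leqslant C_2h_k/w_{k+1}$, and
\begin{equation}\label{track}
e_{k+1}\leqslant(1-\alpha)e_k+\frac D\varepsilon V_k+C_2\frac{h_k}{w_{k+1}} .
\end{equation}

\textbf{Step 4 (early epochs).} Consider only epochs contained in $[0,S]$. By \eqref{early}, at most $2NK_g\eta S$ of them are early. For the second bound, suppose that $V[0,S]<\infty$ and put $\gamma_k=Le_k+NV_k$. Since $\rho_k\leqslant Le_k$, either (E2) or (E3) implies
\begin{equation}\label{charge}
\eta h_k\gamma_k\geqslant1 .
\end{equation}
Let block $j\geqslant0$ consist of the epochs with $2^jw_0\leqslant w_k<2^{j+1}w_0$, and let $\ell_j$ be their total length. By \eqref{cond}, $w_{k+1}\leqslant2w_k$. Thus $\ell_j\leqslant3\cdot2^jw_0/a$, and $\sum h_k/w_{k+1}\leqslant3/a$ over the block. Summing \eqref{track} over the block gives
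\[
\alpha\sum e_k\leqslant D+DV[0,S]/\varepsilon+3C_2/a .
\]
Hence $\sum\gamma_k\leqslant C_3(1+V[0,S])$ over each block, for a constant $C_3$. By \eqref{charge} and the Cauchy--Schwarz inequality, the number of early epochs in block $j$ is at most
\[
\sum\sqrt{\eta h_k\gamma_k}\leqslant\sqrt{C_3\eta(1+V[0,S])\,\ell_j}.
\]
One has $\ell_0\leqslant S$, and a block with $j\geqslant1$ is empty unless $2^jw_0\leqslant2aS$. Therefore $\sum_j\sqrt{\ell_j}\leqslant\sqrt S+\sqrt{6S}/(1-2^{-1/2})\leqslant10\sqrt S$. So at most $10\sqrt{C_3\eta(1+V[0,S])S}$ epochs are early.

\textbf{Step 5 (the other epochs).} By Step 3 of the proof of Theorem \ref{T1}, the number of epochs with $h_k\geqslant H(w_k)$ is at most \eqref{count}. This covers the regular epochs that are not early and the recovery epochs of length $w_k/(8b)$. Each remaining recovery epoch has length $c/\eta$, and so lowers $\|\mu^k\|$ by at least $\varepsilon c/2$. The norm starts at zero, no recovery epoch raises it, and a regular epoch raises it by at most $C_1$. Hence the remaining recovery epochs number at most $2C_1/(\varepsilon c)$ times the regular ones. Adding the counts completes the proof.
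\end{proof}

\subsection{Lower Bounds for Arbitrary Protocols}
The hard instances have two players, $\Omega_1=\Omega_2=[-2,2]$ and $q=1$. Any further players receive one-point action sets and zero data. To place these instances in the classes above, normalize the parameters so that
\begin{equation}\label{norm}
m\leqslant\tfrac78,\qquad \tfrac54\leqslant l<2m,\qquad D,K,K_g\geqslant6,\qquad L\geqslant2,\qquad\varepsilon\leqslant2 .
\end{equation}
Each instance has the Slater point $(-2,-2)$. Each also satisfies the condition $m+m_0/2>l$ of \cite{Chen}, with $m=\frac78$, $m_0=1$ and $l=\frac54$.

Only two properties of protocols are used. First, instances that agree on $[0,s]$ have the same run on $[0,s]$. Second, if they also agree in the later data of player $i$, then that player makes the same decisions in both, up to and including the first time after $s$ at which either run has a round.

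\begin{thm}\label{T3}
Suppose that \eqref{norm} holds, $V\geqslant0$ and $0<R\leqslant B\leqslant T$. Let a protocol, possibly randomized, be $(R,B)$-admissible on $\mathcal C_V$ with cost $M$.
\begin{enumerate}
\item[(a)] $M\geqslant\frac14\lfloor\log_{1000}(T/R)\rfloor$.
\item[(b)] If $V\geqslant1$, then $M\geqslant\frac14\big\lfloor\frac1{64}\min\{T/B,\sqrt{VT/B}\}\big\rfloor$.
\item[(c)] If $V\geqslant1$ and the protocol is time-triggered, then $M+1\geqslant T/(22B)$.
\item[(d)] If the protocol is deterministic, then $2M+1\geqslant\frac1{40}\sqrt{T/B}$, even for $V=0$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, independent of the seed. In Steps 1 and 3, $\sigma_j$ determines the data in the $j$th of $n$ consecutive time windows. Given the seed and the earlier signs, there are two possible runs in window $j$. Let $\mathcal S_j$ be the event that neither has a round in the interior of the window. The actual run has a round there with probability at least $\frac12(1-\Pr\mathcal S_j)$. Thus
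\begin{equation}\label{silent}
M\geqslant\frac12\sum_{j=1}^n(1-\Pr\mathcal S_j).
\end{equation}

\textbf{Step 1 (proof of (a)).} Let
\[
J_1=\tfrac12(x_1-\theta(t))^2,\qquad J_2=\tfrac12(x_2-x_1/4)^2,\qquad g_1=g_2=-1 .
\]
Put $S_j=1000^jR$ and $n=\lfloor\log_{1000}(T/R)\rfloor$. Let $\theta=\sigma_j$ on the window $(S_{j-1},S_j]$ for $1\leqslant j\leqslant n$, and $\theta=0$ elsewhere. If $\bar\theta$ is the mean of $\theta$ on $[0,S_j]$, then $x^*_{S_j}=(\bar\theta,\bar\theta/4)$. Since $\int_0^{S_j}(\theta-\bar\theta)^2\dd t\leqslant\int_0^{S_j}(\theta-\sigma_j)^2\dd t\leqslant4S_{j-1}$,
\[
\mathcal R(S_j)\geqslant-2S_{j-1}+\frac12\int_{S_{j-1}}^{S_j}(x_2-\bar\theta/4)^2\dd t .
\]
The values of $\bar\theta$ for $\sigma_j=\pm1$ differ by at least $1$. On $\mathcal S_j$, the path $x_2$ in the window is the same for both signs, so the average of $\frac12(x_2-\bar\theta/4)^2$ over $\sigma_j$ is at least $1/128$. Therefore
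\[
S_{j-1}\geqslant R\geqslant-2S_{j-1}+\tfrac{999}{128}S_{j-1}\Pr\mathcal S_j .
\]
This gives $\Pr\mathcal S_j\leqslant\frac12$, and \eqref{silent} proves (a).

\textbf{Step 2 (a hidden tightening of the constraint).} This step is a cut-and-paste argument of the kind used in communication complexity \cite{KN}. Let
\[
J_i=\tfrac12(x_i-1)^2,\qquad g_i=x_i+\beta_i(t),\qquad|\beta_i|\leqslant\delta\leqslant1,
\]
and put $Q(S)=\int_0^SG(t,x)\dd t$. Call an instance \emph{balanced} if $\beta_1+\beta_2\equiv0$. Its VGNE is $0$ for every horizon, so $\mathcal R(S)=\frac12\int_0^S\|x\|^2\dd t-Q(S)$. Admissibility gives $\E[Q(S)]_+\leqslant B$ and $-\E Q(S)\leqslant R\leqslant B$. Hence every balanced instance in $\mathcal C_V$ satisfies
\begin{equation}\label{bal}
\E\int_0^T\|x\|^2\dd t\leqslant4B,\qquad\E[-Q(S)]_+\leqslant2B .
\end{equation}

Fix balanced data on $[0,s]$, and let $I=(s,s+h)\subset[0,T]$. Continue the data on $(s,T]$ in three ways: with $\beta=(\delta,-\delta)$, with $\beta=(-\delta,\delta)$, and with $\beta=(\delta,\delta)$. Suppose that all three instances lie in $\mathcal C_V$. Mark their runs by $+$, $-$ and $\star$, and let $\mathcal S$ be the event that runs $+$ and $-$ have no round in $I$.

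In run $\star$, player 1 has the data of run $+$ and player 2 has the data of run $-$. On $\mathcal S$, run $\star$ has no round in $I$, because a player calling the first such round would also call it in run $+$ or run $-$. Thus, on $\mathcal S$,
\[
Q^\star(s+h)=Q(s)+\int_I(x_1^++x_2^-)\dd t+2\delta h .
\]
Since $\E[Q^\star(s+h)]_+\leqslant B$, the second bound in \eqref{bal} yields
\begin{equation}\label{cut}
2\delta h\Pr\mathcal S\leqslant3B+\E\int_I\big(\|x^+\|+\|x^-\|\big)\dd t .
\end{equation}

\textbf{Step 3 (proof of (b)).} Put
\[
n=\Big\lfloor\tfrac1{64}\min\big\{T/B,\sqrt{VT/B}\big\}\Big\rfloor,\qquad\delta=\min\big\{1,\,8\sqrt{VB/T}\big\}.
\]
Assume $n\geqslant1$. Then $T\geqslant64B$, and $\delta\geqslant8\sqrt{B/T}$ because $V\geqslant1$. Let $h=T/n$, $\beta(0)=0$, and $\beta=\sigma_j(\delta,-\delta)$ on the window $((j-1)h,jh]$. These instances, and their continuations from Step 2 at the start of any window, have variation at most $4\delta n\leqslant V$.

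Apply \eqref{cut} to each window, average over the signs, and sum. By \eqref{bal} and the Cauchy--Schwarz inequality,
\[
2\delta h\sum_{j}\Pr\mathcal S_j\leqslant3Bn+2\,\E\int_0^T\|x\|\dd t\leqslant3Bn+4\sqrt{BT}.
\]
For either value of $\delta$ one has $Bn/(\delta T)\leqslant1/64$. Hence
\[
\frac1n\sum_j\Pr\mathcal S_j\leqslant\frac{3Bn}{2\delta T}+\frac2\delta\sqrt{\frac BT}\leqslant\frac3{128}+\frac14<\frac12 ,
\]
and \eqref{silent} proves (b).

\textbf{Step 4 (proof of (c)).} The schedule leaves an open interval $I=(s,s+h)$ without rounds, where $h\geqslant T/(M+1)$. Use Step 2 with $\beta=0$ on $[0,s]$ and $\delta=\frac12$. The three continuations have variation $1$, and $\Pr\mathcal S=1$. Then \eqref{cut} and \eqref{bal} give $h\leqslant3B+4\sqrt{Bh}$. So $h\leqslant(2+\sqrt7)^2B\leqslant22B$.

\textbf{Step 5 (proof of (d)).} Let
\[
J_i=\tfrac12(x_i-\theta_i(t))^2,\qquad g_i=x_i,\qquad\theta_i(t)\in[0,2].
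\]
The constraint is constant. Put $\Theta=\int_0^T(\theta_1-\theta_2)\dd t$. Then $x_T^*=\frac{\Theta}{2T}(1,-1)$ and, since $\dot Q=x_1+x_2$,
\begin{equation}\label{ident}
\mathcal R(T)=\frac12\int_0^T\|x\|^2\dd t-\int_0^T\theta_1\dot Q\dd t+\int_0^T(\theta_1-\theta_2)x_2\dd t+\frac{\Theta^2}{4T}.
\end{equation}
The players could gain in two ways: by shifting consumption in time (the second term), or by guessing the sign of $\theta_1-\theta_2$ (the third). The construction limits the first gain by making $\theta_1$ a random walk. It removes the second by making $\theta_2$ a lagged copy of that walk.

Put $n=8M+4$, $\delta=1/(2\sqrt n)$ and $\pi_j=1+\delta(\sigma_1+\dots+\sigma_j)$, with $\pi_0=1$. Start with $s_0=0$ and $\theta_1(0)=\theta_2(0)=1$. Given the data on $[0,s_{j-1}]$, consider the two constant continuations
\[
\theta_1=\pi_{j-1}\pm\delta,\qquad\theta_2=\pi_{j-1}.
\]
Let $s_j$ be the first time after $s_{j-1}$ at which either of their runs has a round, or $T$ if there is none. Set $(\theta_1,\theta_2)=(\pi_j,\pi_{j-1})$ on $(s_{j-1},s_j]$. Stop at the first index $\nu$ such that $s_\nu=T$, or $\nu=n$, or $|\pi_\nu-1|\geqslant\frac12$. On $(s_\nu,T]$ put $\theta_1=\theta_2=\pi_\nu$. All values lie in $[0,2]$, so each sign sequence defines an instance in $\mathcal C_0$.

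The event $\{\nu\geqslant j\}$, the time $s_j$ and the number $Q(s_{j-1})$ are determined by $\sigma_1,\dots,\sigma_{j-1}$. So is the path $x_2$ on $(s_{j-1},s_j)$, because player 2 has the same data in both continuations. Summation by parts in \eqref{ident} gives
\[
\mathcal R(T)\geqslant-\pi_\nu Q(T)+\delta\sum_{j\leqslant\nu}\sigma_j\Big(Q(s_{j-1})+\int_{s_{j-1}}^{s_j}x_2\dd t\Big)+\frac{\Theta^2}{4T}.
\]
The sum has mean zero, and $\pi_\nu Q(T)\leqslant2B$. Also, $\Theta=\delta\sum_{j\leqslant\nu}\sigma_j(s_j-s_{j-1})$ is a sum of martingale differences. Hence
\begin{equation}\label{mart}
3B\geqslant R+2B\geqslant\frac{\E\Theta^2}{4T}=\frac{\delta^2}{4T}\,\E\sum_{j\leqslant\nu}(s_j-s_{j-1})^2 .
\end{equation}

Whenever $j\leqslant\nu$ and $s_j<T$, the actual run has a round at $s_j$ with conditional probability at least $\frac12$. Thus $M\geqslant\frac12(\E\nu-1)$, that is, $\E\nu\leqslant n/4$. The inequalities of Markov and Chebyshev give
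\[
\Pr(\nu=n)\leqslant\tfrac14,\qquad\Pr\big(|\pi_\nu-1|\geqslant\tfrac12\big)\leqslant4\delta^2\,\E\nu\leqslant\tfrac14 .
\]
So $s_\nu=T$ with probability at least $\frac12$, and in that case $\sum_{j\leqslant\nu}(s_j-s_{j-1})^2\geqslant T^2/n$. Now \eqref{mart} gives $3B\geqslant T/(32n^2)$. Therefore $4(2M+1)=n\geqslant\frac1{10}\sqrt{T/B}$.
\end{proof}

\subsection{The Optimal Number of Rounds}
Let $M^*(\cdot)$ be the least cost of a deterministic $(R,B)$-admissible protocol on a class. Let $M^*_{\rm time}(\cdot)$ be the least cost of a time-triggered one. The symbol $\asymp$ means equality up to constant factors.

\begin{thm}\label{main}
Suppose that \eqref{norm} holds. There is a constant $R_0$ such that, whenever $R_0\leqslant R\leqslant B\leqslant T$,
\begin{align}
1+M^*(\mathcal C)\ \asymp\ 1+M^*_{\rm time}(\mathcal C)&\ \asymp\ \ln\frac TR+\frac TB,\label{m1}\\
1+M^*(\mathcal C_V)&\ \asymp\ \ln\frac TR+\min\Big\{\frac TB,\sqrt{\frac{(1+V)T}B}\Big\}\qquad(V\geqslant0),\label{m2}\\
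1+M^*_{\rm time}(\mathcal C_V)&\ \asymp\ \ln\frac TR+\frac TB\qquad(V\geqslant1).\label{m3}
\end{align}
The upper bounds do not require \eqref{norm}. Randomization does not change the order of $1+M^*(\mathcal C)$, nor that of $1+M^*(\mathcal C_V)$ for $V\geqslant1$.
\end{thm}
\begin{proof}
Take $R_0=\max\{D^2,C_0\}$ and $w_0=R/D^2\geqslant1$. Both algorithms then have regret at most $R$. Each right-hand side is at least $1$, since $B\leqslant T$.

In Theorem \ref{T1} choose $\eta=2(KDT+R)/B^2$. The fit is at most $B$, and $\sqrt{\eta T}=\mathcal O(T/B)$. This proves the upper bounds in \eqref{m1} and \eqref{m3}. In Theorem \ref{T2} choose $\eta=C_0/B\leqslant1$. The fit is at most $B$. Since $\eta T\geqslant1$, the term $\sqrt{\eta T}$ is absorbed by the minimum. This proves the upper bound in \eqref{m2}.

The logarithmic term in each lower bound is Theorem \ref{T3}(a). The other term in \eqref{m2} follows from part (b) if $V\geqslant1$, and from part (d) if $V<1$. In \eqref{m1} it follows from part (b) with $V=T/B$, because $\mathcal C_V\subset\mathcal C$. In \eqref{m3} it follows from part (c). Parts (a) and (b) cover randomized protocols.
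\end{proof}

\section{Examples}\label{EX}
The statements in this section follow from the theorems. No simulation is reported.

\subsection{Online UAV Swarm Game}
For the swarm of five vehicles in \cite{Chen}, the reported constants are $m=2.22$ and $l=2.7$, so $l<2m$. The origin is a Slater point, with $G(t,0)=-15$. With $\eta=w_0=1$, the time-triggered algorithm has bounded regret and fit $\mathcal O(\sqrt T)$, and its silent periods grow like $\sqrt t$. With the same parameters, the event-triggered algorithm keeps both the regret and the fit bounded for all time, at a bounded communication rate.

\subsection{Online Nash--Cournot Game}
For the market of ten firms in \cite{Chen}, the reported constants are $m=3.9$ and $l\leqslant5.63$, and zero production is a Slater point. The same conclusions hold. Suppose instead that the capacity is revised only a bounded number of times, at unknown dates and within the same range, while the prices keep fluctuating. Then $V=\mathcal O(1)$. The event-triggered algorithm has bounded regret and bounded fit with $\mathcal O(\sqrt T)$ rounds. With $\eta=T^{-1/2}$, it has bounded regret and fit $\mathcal O(\sqrt T)$ with $\mathcal O(T^{1/4})$ rounds.

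\section{Conclusion}\label{CO}
The number of rounds needed for continuous-time VGNE seeking has been determined up to constant factors, jointly in the horizon, the regret budget, the fit budget and the variation of the constraints. Coupling through the costs accounts for a logarithmic term, and coupling through the constraints for a polynomial one. Event triggering reduces the polynomial term to its square root when the constraints are strictly feasible and of bounded variation. It cannot reduce its order when they vary arbitrarily. Three questions are not settled here: whether \eqref{m2} holds without Slater's condition, whether randomization helps when $V<1$, and how the optimal number of messages grows with $N$.

\end{document}
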